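\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\epsilon}
\newcommand{\lam}{\lambda}
\newcommand{\hSig}{\widehat\Sigma}
\newcommand{\tSig}{\widetilde\Sigma}
\newcommand{\trho}{\tilde\rho}
\newcommand{\tu}{\tilde u}
\newcommand{\calE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sign}{sign}

\title{Limits of Convex Validation Criteria for\\ High-dimensional Error-in-variables Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The unbiased least squares loss for regression with measurement error is not convex. Datta and Zou (2017) proposed a cross-validation criterion that restores convexity separately on each fold. We ask how well any criterion of this kind can do, allowing each fold to contribute an arbitrary convex function of the coefficients, with finite variance, that depends on the data of that fold only. We work with Gaussian designs whose eigenvalues lie in a fixed interval and with additive Gaussian errors. A criterion is judged by the worst-case sample size at which its expected difference between two fixed candidates, one accurate and one not, exceeds the noise in that difference. For the unbiased loss this sample size does not depend on the dimension. With $s$ relevant predictors and folds of size $m$, every convex criterion needs at least of order $(s/m)^k$ observations to resolve less than a fraction $\eps_k$ of the error that the uncorrected loss tolerates. Here $\eps_k$ is an explicit Chebyshev constant. If $m\le k$, it needs $\exp(cs^{1/3})$ observations. When all predictors may be relevant, we give convex criteria that attain both the thresholds and the exponents.

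\medskip\noindent
{\em MSC subject classifications:} Primary 62J07; secondary 62C20.\\
{\em Keywords:} Convex loss, Cross-validation, Error in variables, High-dimensional regression, Lower bound.
\end{abstract}

\section{Introduction}
Predictors in large regression problems are often recorded with error. In the additive model, the responses follow $y_i=x_i'\beta^*+w_i$, where $\beta^*\in\R^p$ has at most $s$ non-zero entries, and we observe $z_i=x_i+a_i$ in place of $x_i$. The errors $a_i$ have a known covariance $\tau^2I$. Least squares applied to $(z_i,y_i)$ then aims at an attenuated version of $\beta^*$. The classical remedy is a corrected loss \cite{nakamura}, which in this model is
\begin{equation}\label{eq:raw}
\beta'\hSig\beta-2\trho'\beta,\qquad \hSig=\frac1nZ'Z-\tau^2I,\quad \trho=\frac1nZ'y.
\end{equation}
Up to a constant, (\ref{eq:raw}) is unbiased for the prediction error, but it is not convex when $p>n$. Loh and Wainwright \cite{loh} showed that its penalized version can nevertheless be minimized to statistical accuracy.

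Datta and Zou \cite{dz} replaced $\hSig$ by $(\hSig)_+$, a closest positive semi-definite matrix in the elementwise maximum norm. On the full sample this gives their CoCoLasso estimator. They also applied the idea to each of $K$ folds, and proposed to tune the estimator with the criterion
\begin{equation}\label{eq:ccv}
\sum_{j=1}^K\left\{\beta'(\hSig_j)_+\beta-2\trho_j'\beta\right\},
\end{equation}
where the $j$th term is evaluated at the estimate computed without fold $j$. This corrected, or calibrated, cross-validation has been adopted in later work such as \cite{park}. Each projection in (\ref{eq:ccv}) sees only $m=n/K$ observations, and any bias that it introduces is repeated in all $K$ terms. One may hope to remove this bias with a better projection, with one that uses the responses, or with a loss that is not quadratic.

In this article we determine how much all such changes can achieve. We consider every criterion of the form
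\begin{equation}\label{eq:gen}
\sum_{j=1}^K\ell(\beta;D_j),
\end{equation}
where $D_j$ is the data in fold $j$, and $\ell$ is convex in $\beta$ and has finite variance. When $m=1$, these are the objective functions of convex M-estimation. We take the design and the errors to be Gaussian, with the eigenvalues of the design covariance in a fixed interval $[\Omega,\Lambda]$. The criterion is given two fixed candidates, one close to $\beta^*$ and one at distance at least $\eps$ from it. We ask how many observations it needs, in the worst case, before its expected preference for the first exceeds its standard deviation. Distance is scaled so that the uncorrected squared error loss succeeds for $\eps>1$ and fails for $\eps\le1$.

For the non-convex loss (\ref{eq:raw}), the answer does not depend on $s$ or $p$. For convex criteria it is governed by the constants
\begin{equation}\label{eq:epsk}
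\eps_k=1\Big/T_k\Big(\frac{\Lambda+\Omega}{\Lambda-\Omega}\Big),\qquad k=1,2,\ldots,
\end{equation}
where $T_k$ is the Chebyshev polynomial of degree $k$. We prove that $\eps<\eps_k$ requires at least of order $(s/m)^k$ observations, and $\exp(cs^{1/3})$ observations if $m\le k$. When $p=s$ and $m>k$, the optimal sample size is of the exact order $m+(p/m)^k$ for $\eps_{k+1}<\eps<\eps_k$, provided the first candidate is close enough to $\beta^*$.

In this sense, if $m\le s^{1-\eta}$ for some $\eta>0$, then no criterion (\ref{eq:gen}) removes the effect of measurement error at any polynomial sample size. This includes the range $n\gg s^2\log p$ in which the theory of \cite{dz} is set. For $m=1$ and $\log n=o(s^{1/3})$, no convex loss has a finer worst-case resolution than uncorrected least squares with a rescaled response.

We know of no earlier lower bound for convex losses under measurement error. The minimax bounds of \cite{brt} apply to all estimators, and they are attained by a conic program that is not of the form (\ref{eq:gen}). With clean covariates, barriers have been proved for convex penalties \cite{cm} and for convex functions of the residual \cite{cs}. Losses that use $m$ observations at a time were studied in \cite{cfmw}, where exact consistency is ruled out by finding two mixtures of models with the same data distribution. Lower bounds on the number of parameters of an exactly consistent convex loss are given in \cite{ffw}. In our problem a consistent one-observation loss exists, so the argument has to use convexity, and it has to cover approximate consistency as well.

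Our upper bound uses polynomial approximation and U-statistics for powers of a covariance matrix, as Kong and Valiant \cite{kv} did for estimating a residual variance; see also \cite{robins}. The extremal spectrum in our lower bound is the one familiar from Krylov methods \cite{nem}. The main new step is a prior under which, given one fold, the inaccurate candidate has almost the same posterior mean as the accurate one and a smaller spread. Jensen's inequality then works in favor of the wrong candidate.

Section \ref{sec:def} gives the model and the definitions, and Section \ref{sec:main} states the lower and upper bounds. Section \ref{sec:cons} draws the consequences for small and for large folds. After a summary in Section \ref{sec:sum}, all proofs are given in Section \ref{sec:proofs}.

\section{Convex Validation Criteria}\label{sec:def}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|x\|_A^2=x'Ax$. Inequalities between symmetric matrices refer to the semi-definite order. Fix $\tau>0$ and $0<\Omega<\Lambda<\infty$. The observations are independent copies of $(z,y)=(x+a,\,x'\beta^*+w)$, where $x\sim N(0,\Sigma)$, $a\sim N(0,\tau^2I)$ and $w\sim N(0,\sigma^2)$ are independent. The design is thus random, as in the simulations of \cite{dz}, and we do not normalize its columns. For $1\le s\le p$, the parameter $\theta=(\Sigma,\beta^*,\sigma^2)$ ranges over the set $\Theta$ defined by
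\[
\Omega I\le\Sigma\le\Lambda I,\qquad \beta^*\mbox{ is $s$-sparse},\qquad 1\le\|\beta^*\|\le2,\qquad 1\le\sigma^2\le2 .
\]

Let $\Gamma=\Sigma+\tau^2I$ and $\rho=\Sigma\beta^*$. The uncorrected risk $E(y-z'\beta)^2$ equals $\|\beta-\gamma\|_\Gamma^2$ plus a constant, where $\gamma=\Gamma^{-1}\rho$. We define the attenuation bias and the relative error of a vector $\beta$ by
\[
B_\theta=\|\gamma-\beta^*\|_\Gamma=\tau^2\|\beta^*\|_{\Gamma^{-1}},\qquad
d_\theta(\beta)=\frac{\|\beta-\beta^*\|_\Gamma}{2B_\theta}.
\]
The uncorrected risk ranks $\beta^*$ ahead of every vector with $d_\theta>1$. It ties $\beta^*$ with $2\gamma-\beta^*$, for which $d_\theta=1$. On $\Theta$, $B_\theta$ is bounded away from zero and infinity, so $d_\theta^2$ is within constant factors of both the prediction error and the squared $\ell_2$ error.

A fold $D=(Z,y)$ consists of $m$ observations, so that $Z$ is now $m\times p$. A {\em score} is a real measurable function $\ell(\beta;D)$ of $\beta\in\R^p$ and $D$ such that
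\begin{equation}\label{eq:mom}
\sup_{\theta\in\Theta}\ \sup_{\|\beta\|\le2}E_\theta\,\ell(\beta;D)^2<\infty .
\end{equation}
No bound on this supremum is imposed. The score may depend in any way on $n,m,p,s,\tau,\Omega,\Lambda$ and on the accuracy sought. It is {\em convex} if $\ell(\cdot;D)$ is convex for every $D$. The summand of (\ref{eq:ccv}) is a convex score for any measurable choice of the projection.

\begin{defn}
Let $0<\delta<\eps<1$. A comparison is a triple $(\theta,\beta,b)$ in which $\theta\in\Theta$, the vectors $\beta$ and $b$ are $s$-sparse with norm at most $2$, and
\[
d_\theta(\beta)\le\delta,\qquad d_\theta(b)\ge\eps .
\]
With $\Delta=\ell(b;D)-\ell(\beta;D)$, the sample complexity of a score is
\[
N(\ell)=\sup_{(\theta,\beta,b)}\ m\,\frac{E_\theta\Delta^2}{(E_\theta\Delta)^2},
\]
where the ratio is taken to be infinite if $E_\theta\Delta\le0$. We write $N^*$ for the infimum of $N(\ell)$ over all convex scores.
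\end{defn}

Comparisons always exist: take $\Sigma$ diagonal, $\beta=\beta^*$ and $b=\beta^*+2\eps(\gamma-\beta^*)$. Hence $N(\ell)\ge m$. With $n=Km$ observations, Chebyshev's inequality shows that (\ref{eq:gen}) prefers $\beta$ to $b$ with probability at least $1-N(\ell)/n$. If instead $n\ll N(\ell)$, then in some comparison the expected advantage of $\beta$ is negative or is negligible relative to its standard deviation.

A deterministic convex penalty can be included in $\ell$. Using different scores on different folds gains nothing, since replacing each of them by their average keeps the mean of the total difference and does not increase its variance.

\section{Theoretical Analysis}\label{sec:main}
From now on, $C$ and $c$ are positive constants that may change from line to line. They depend only on $\tau,\Omega,\Lambda,\eps,\delta$ and the integer $k$.

\subsection{Lower bounds for all convex scores}
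\begin{thm}\label{th:lower}
Let $k\ge1$ and $0<\delta<\eps<\eps_k$. The following hold for all $p\ge s\ge1$.

(a) For every $m\ge1$, \ $N^*\ge c\,(s/m)^k$.

(b) For $m\le k$, \ $N^*\ge c\exp(cs^{1/3})$.
\end{thm}

The score need not be smooth or invariant, and it need not estimate the prediction error. The theorem holds for arbitrarily small fixed $\delta$. All the coefficient vectors in the proof are supported on the first $s$ coordinates, so the difficulty does not come from variable selection.

\subsection{A matching construction}
The polynomial $P_k(t)=\eps_kT_k\{(\Lambda+\Omega-2t)/(\Lambda-\Omega)\}$ satisfies $P_k(0)=1$, and $|P_k|\le\eps_k$ on $[\Omega,\Lambda]$. We can therefore define a polynomial $Q(x)=\sum_{j<k}Q_jx^j$ by
\begin{equation}\label{eq:Q}
t\,Q(t+\tau^2)=t+\tau^2-\tau^2P_k(t).
\end{equation}
For $j<m$, let $\hat r_j$ be the average of
$(z_{i_1}z_{i_1}')\cdots(z_{i_j}z_{i_j}')\,z_{i_{j+1}}y_{i_{j+1}}$
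over all tuples of distinct observations in the fold. It is unbiased for $\Gamma^j\rho$. For $m\ge k$, we define the {\em Chebyshev score}
\begin{equation}\label{eq:cheb}
\ell_k(\beta;D)=\frac1m\|Z\beta\|^2-2\beta'\sum_{j<k}Q_j\hat r_j .
\end{equation}
This score leaves the Gram matrix uncorrected, which keeps it convex, and puts the whole correction in the linear term. For $k=1$ it is least squares with the response multiplied by $1+2\tau^2/(\Lambda+\Omega)$.

\begin{thm}\label{th:upper}
If $m\ge k\ge1$ and $\eps>\eps_k+\delta$, then
$N(\ell_k)\le m+C\max(1,p/m)^{k-1}$.
\end{thm}

Combining Theorem \ref{th:lower}(a) with Theorem \ref{th:upper} for $\ell_{k+1}$ gives the exact order of $N^*$ when there is no sparsity constraint.

\begin{corollary}\label{cor:sharp}
Let $p=s$, $m>k\ge1$ and $\eps_{k+1}+\delta<\eps<\eps_k$. Then
\[
c\left\{m+(p/m)^k\right\}\le N^*\le C\left\{m+(p/m)^k\right\}.
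\]
\end{corollary}

For illustration, the autoregressive covariance simulated in \cite{dz} has eigenvalues in $[1/3,3]$. For the class with these bounds, $\eps_k=2/(2^k+2^{-k})$, and the first four thresholds are about $0.80$, $0.47$, $0.25$ and $0.12$. To improve tenfold on the uncorrected loss over this class, a convex score needs at least of order $(s/m)^4$ observations.

\section{Consequences for Two Ranges of Fold Size}\label{sec:cons}
\subsection{Small folds}
We first translate Theorem \ref{th:lower} into a statement about choosing the wrong candidate.

\begin{corollary}\label{cor:prob}
Fix $k\ge1$ and $0<\delta<\eps<\eps_k$. Let $s\to\infty$ with $p\ge s$ and $n=Km$, and assume one of the following:

(i) $m\le s^{1-\eta}$ and $n\le s^A$, for fixed $\eta>0$ and $A<k\eta$;

(ii) $m\le k$ and $\log n=o(s^{1/3})$.

\noindent Then every sequence of convex scores has comparisons with $\sqrt K\,E_\theta\Delta\le o(1)(\var_\theta\Delta)^{1/2}$. If these also satisfy $E_\theta|\Delta-E_\theta\Delta|^3\le o(\sqrt K)(\var_\theta\Delta)^{3/2}$, then
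\[
\liminf\ Pr_\theta\Big(\sum_{j=1}^K\ell(b;D_j)\le\sum_{j=1}^K\ell(\beta;D_j)\Big)\ge\frac12 .
\]
\end{corollary}

For fixed $k$, $\eps_k\to1$ as $\Lambda/\Omega\to\infty$. So for any $\eta$ and $A$, there is a bounded condition number at which the best convex score improves arbitrarily little on the uncorrected loss.

For fixed $m$, we can also bound the asymptotic bias of the estimator that minimizes (\ref{eq:gen}), provided that its risk is well conditioned.

\begin{corollary}\label{cor:bias}
Fix $m\ge1$, $A>0$ and $\chi\ge1$, and let $p=s\to\infty$. Consider convex scores for which the supremum in (\ref{eq:mom}) is at most $p^A$. Suppose that for each $\theta\in\Theta$ the risk has a minimizer $\beta_\theta$ with
\[
\|\beta-\beta_\theta\|_\Gamma^2\le E_\theta\{\ell(\beta;D)-\ell(\beta_\theta;D)\}\le\chi^2\|\beta-\beta_\theta\|_\Gamma^2\quad\mbox{for }\|\beta\|\le2 .
\]
Then
\[
\liminf\ \sup_{\theta\in\Theta}\frac{\|\beta_\theta-\beta^*\|_\Gamma}{B_\theta}\ge\frac{2\eps_m}{1+\chi}.
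\]
The score $\ell_m$ meets these conditions for large $p$, with $A=m$ and $\chi=1$, and it attains the bound.
\end{corollary}

\subsection{Large folds}
The next result confirms that the lower bounds are due to the combination of convexity and small folds. Here $\hSig$ and $\trho$ are computed from one fold, and $\|A\|_{(s)}$ is the largest operator norm of an $s\times s$ principal submatrix of $A$. Parts (b) and (c) are direct uses of the projection argument of \cite{dz}.

\begin{prop}\label{prop:large}
Let $\delta^2<\eps^2\Omega/(\Omega+\tau^2)$ and $\ell(\beta;D)=\beta'\tSig\beta-2\trho'\beta$.

(a) If $\tSig=\hSig$, then $N(\ell)\le m+C$ for all $m$, $s$ and $p$.

(b) If $\tSig=(\hSig)_+$ and $m\ge C\min\{p,s^2\log(2p)\}$, then $N(\ell)\le Cm$.

(c) If $\tSig$ minimizes $\|\tSig-\hSig\|_{(s)}$ subject to $0\le\tSig\le\Lambda I$, and $m\ge Cs\log(ep/s)$, then $N(\ell)\le Cm$.
\end{prop}

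Thus, when $p$ is polynomial in $s$, the critical fold size for convex scores is $s^{1+o(1)}$. With $m\ge s^{1+\eta}$, a bounded number of folds reaches any fixed accuracy. With $m\le s^{1-\eta}$, no polynomial number of folds reaches every fixed accuracy.

\section{Summary}\label{sec:sum}
We have bounded what any fold-by-fold convex correction can achieve in the Gaussian additive error model, and we have shown that the thresholds and exponents are exact when $p=s$. Choosing among finitely many fitted vectors does not require convexity. With small folds, our results therefore favor the unbiased score (\ref{eq:raw}) over its convex modifications.

The scope of the results is as follows. They concern worst-case pairs of fixed candidates, and we do not claim that these pairs lie on a CoCoLasso path. They bound the ratio of mean to standard deviation, and the error probability in Corollary \ref{cor:prob} needs the additional moment condition. They do not cover scores that use data from other folds, and they place no restriction on the CoCoLasso estimator when $n\ge s$. The exact order of $N^*$ for $p\gg s$, and the case of multiplicative errors, remain open.

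\section{Proofs}\label{sec:proofs}
The standard inequalities used below are collected in Appendix \ref{app}.

\subsection{Two preliminary lemmas}
The first lemma constructs an error $v$ that is orthogonal to $\rho,\Gamma\rho,\ldots,\Gamma^{k-1}\rho$ and that shortens the coefficient vector in two norms. This is where $\tau>0$ is needed.

\begin{lemma}\label{lem:cheb}
Let $\eps<\eps_k$. There are $t_0,\ldots,t_k\in(\Omega,\Lambda)$ and $\beta_0,v\in\R^{k+1}$ such that, with $\lam_i=t_i+\tau^2$, $\Gamma_0=\mathrm{diag}(\lam_i)$ and $\rho_{0i}=t_i\beta_{0i}$,

(a) $\|\beta_0\|=3/2$ and $\|v\|_{\Gamma_0}>2\eps\tau^2\|\beta_0\|_{\Gamma_0^{-1}}$;

(b) $\sum_i\rho_{0i}v_iq(\lam_i)=0$ for every polynomial $q$ of degree less than $k$;

(c) $\|\beta_0+v\|_{\Gamma_0}<\|\beta_0\|_{\Gamma_0}$ and $\|\beta_0+v\|<\|\beta_0\|$.
\end{lemma}

\begin{proof}
For $0<t_0<\cdots<t_k$, put $l_i=\prod_{j\ne i}t_j/(t_j-t_i)$ and $S=\sum_i|l_i|$. The $l_i$ alternate in sign, and $\sum_il_iP(t_i)=P(0)$ for every polynomial $P$ of degree at most $k$. At the $k+1$ extreme points of $P_k$ in $[\Omega,\Lambda]$, its values alternate between $\pm\eps_k$. For these nodes, taking $P=P_k$ gives $S=1/\eps_k$. Move the two end nodes slightly inward, so that still $\eps<1/S$, and choose $\eps'\in(\eps,1/S)$. Set
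\[
\beta_{0i}=(A\lam_i|l_i|)^{1/2},\qquad v_i=-2\tau^2\eps'\sign(l_i)\,\beta_{0i}/\lam_i,
\]
where $A>0$ is chosen to make $\|\beta_0\|=3/2$. Then $\|v\|_{\Gamma_0}=2\tau^2\eps'\|\beta_0\|_{\Gamma_0^{-1}}$, which gives (a). Also $\beta_{0i}v_i=-2\tau^2\eps'Al_i$, so (b) follows by taking $P(t)=tq(t+\tau^2)$. Finally, $\rho_0'v=0$, $\sum_il_i=1$ and $\|\beta_0\|^2_{\Gamma_0^{-1}}=AS$. Therefore
\[
\|\beta_0+v\|_{\Gamma_0}^2-\|\beta_0\|_{\Gamma_0}^2=\|v\|_{\Gamma_0}^2+2\tau^2\beta_0'v=4\tau^4\eps'A(\eps'S-1)<0 .
\]
Since $\Gamma_0\ge\tau^2I$, the middle expression is at least $\tau^2(\|\beta_0+v\|^2-\|\beta_0\|^2)$. This proves (c).
\end{proof}

Of two Gaussian vectors with the same mean, the one with the smaller covariance gives every convex function a smaller expectation. The second lemma is a version of this fact that allows truncation and slightly different means. It needs no bound on the function.

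\begin{lemma}\label{lem:cx}
Let $0<\kappa\le1/10$ and $R^2\ge40m/\kappa^3$. Let $L$ be a discrete random variable. Given $L$, let $u,\tu\in\R^m$ be jointly Gaussian with $u\sim N(0,I)$ and $\tu\sim N(e_L,S_L)$. Let $\calE$ be an event on which
\begin{equation}\label{eq:onE}
\|u\|\le R,\quad\|\tu\|\le(1-3\kappa)R,\quad\|e_L\|\le\kappa/100,\quad S_L\le(1-2\kappa)^2I,
\end{equation}
and assume that $Pr(\calE\mid u)\ge1-\kappa/10$ whenever $\|u\|\le R$. Let $\phi:\R^m\to\R$ be convex. If a random variable $Y$ is bounded on $\calE$ and satisfies $Y\le\phi(\tu)-\phi(u)$ there, then
\[
E\,Y\one_\calE\le4\kappa^{-2}\mu\,E|Y|\one_\calE,\qquad\mbox{where }\mu=\|E(\tu-u)\one_\calE\| .
\]
\end{lemma}

\begin{proof}
Let $\zeta$ be a subgradient of $\phi$ at $0$. Put $\phi_0(x)=\phi(x)-\phi(0)-\zeta'x\ge0$ and $A=E\phi_0(u)\one(\|u\|\le R)$. We first show that
\begin{equation}\label{eq:point}
\phi_0(x)\le50A\|x\|\quad\mbox{for }\|x\|\le1 .
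\end{equation}
Let $\zeta_1$ be a subgradient of $\phi_0$ at $x$. Then $\phi_0(x)\le\|\zeta_1\|\|x\|$, and $\phi_0(u)\ge\zeta_1'(u-x)\ge\|\zeta_1\|$ whenever $\zeta_1'u\ge2\|\zeta_1\|$. This event, intersected with $\{\|u\|\le R\}$, has probability at least $0.022-m/R^2\ge1/50$. Hence $\|\zeta_1\|\le50A$, and (\ref{eq:point}) follows.

Condition on a value of $L$ that satisfies the last two bounds in (\ref{eq:onE}). Draw an independent $\xi\sim N(0,(1-2\kappa)^2I-S_L)$. Then $u_1=(\tu-e_L+\xi)/(1-2\kappa)$ is standard normal. By convexity and (\ref{eq:point}),
\[
\phi_0(\tu+\xi)\le(1-2\kappa)\phi_0(u_1)+2\kappa\,\phi_0\Big(\frac{e_L}{2\kappa}\Big)\le(1-2\kappa)\phi_0(u_1)+\frac{\kappa A}2 .
\]
The event $\|\xi\|\le\kappa R/2$ has probability at least $1-\kappa/10$, and $\xi$ has conditional mean zero on it. Together with $\|\tu\|\le(1-3\kappa)R$, it implies $\|u_1\|\le R$. We apply Jensen's inequality in $\xi$ on this event and then average over $L$. Since $E\phi_0(u)\one_\calE\ge(1-\kappa/10)A$, we obtain
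\begin{equation}\label{eq:contract}
E\phi_0(\tu)\one_\calE\le\frac{1-3\kappa/2}{1-\kappa/10}\,A\le(1-\kappa)\,E\phi_0(u)\one_\calE .
\end{equation}

Write $Y=\zeta'(\tu-u)+\phi_0(\tu)-X$, so that $X\ge\phi_0(u)$ on $\calE$. Let $A_1=EX\one_\calE$. By (\ref{eq:contract}),
\begin{equation}\label{eq:two}
EY\one_\calE\le\|\zeta\|\mu-\kappa A_1,\qquad E|Y|\one_\calE\ge E|\zeta'(\tu-u)|\one_\calE-2A_1 .
\end{equation}
Given a value of $L$ as above, $\zeta'(\tu-u)$ is Gaussian with standard deviation at least $2\kappa\|\zeta\|$. It is therefore smaller than $\kappa\|\zeta\|$ in absolute value with probability at most $0.4$. As $Pr(\calE)\ge0.9$, we get $E|\zeta'(\tu-u)|\one_\calE\ge\kappa\|\zeta\|/2$. Eliminating $\|\zeta\|$ from (\ref{eq:two}) gives
\[
EY\one_\calE\le(2\mu/\kappa)E|Y|\one_\calE+(4\mu/\kappa-\kappa)A_1 .
\]
This proves the lemma when $\mu\le\kappa^2/4$. For larger $\mu$ the claim is trivial.
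\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}
We treat the two parts together and refer to them as cases (a) and (b). Put $\bar s=s$ in case (a) and $\bar s=s^{1/3}$ in case (b). We will choose small constants $\kappa$, $\alpha$ and $c_0$, in this order. Since $N^*\ge m$, we may assume that $m\le c_0s$ and that $s$ is larger than a suitable constant.

All coefficient vectors will be supported on the first $s$ coordinates. We take the other $p-s$ predictors to be $N(0,\Lambda)$ and independent of everything else. Their noisy values remain part of $D$ but do not affect any posterior distribution. In this subsection, $Z$, $\Sigma$ and $\Gamma$ refer to the first $s$ coordinates.

\medskip\noindent{\bf The family of comparisons.}
Take the objects of Lemma \ref{lem:cheb}, and let
\[
\omega=\Lambda+\tau^2,\qquad\gamma_0=\Gamma_0^{-1}\rho_0,\qquad\sigma_0^2=3/2+\tau^2\beta_0'\gamma_0,\qquad\nu=s^{3/4}.
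\]
We use a vector $L=(L_0,\ldots,L_k)$ of non-negative integers, a probability mass function $\psi(L)$ and vectors $v_L\in\R^{k+1}$, as follows.
\begin{itemize}
\item In case (a), $L=0$ and $v_L=v$. This value of $L$ is called regular.
\item In case (b), $\psi$ makes the $L_i$ independent Poisson variables with means $\nu(\omega/\lam_i)^m$, and $v_{L,i}=\nu v_i/(L_i+1)$. We call $L$ regular if $|L_i/\nu-1|\le s^{-1/5}$ for all $i$. In that case $\|v_L-v\|\le Cs^{-1/5}$.
\end{itemize}
Let $r=k+1+2\sum_iL_i$. Let $M$ be the $r\times r$ diagonal matrix whose first $k+1$ entries are the positive numbers $1/\lam_i-1/\omega$, followed by $2L_i$ further copies of the $i$th number for each $i$. Let $V=(V_0,V_1)$ be an $s\times r$ matrix, where $V_0$ has $k+1$ columns. To $(L,V)$ we attach the data distribution
\begin{equation}\label{eq:family}
z\sim N(0,\Gamma),\quad\Gamma=(I/\omega+VMV')^{-1},\qquad y\mid z\sim N(z'V_0\gamma_0,\ \sigma_0^2),
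\end{equation}
and the candidates $\beta=V_0\beta_0$ and $b=V_0(\beta_0+v_L)$. We call $(L,V)$ regular if $L$ is regular and $\|V'V-I\|\le\alpha$. The columns of $V_1$ only add variation to the spectrum of the design. Their purpose is to cancel a small difference of posterior means that remains in case (a).

\begin{lemma}\label{lem:valid}
If $\alpha$ is small and $s$ is large, then for every regular $(L,V)$ the distribution (\ref{eq:family}) belongs to some $\theta\in\Theta$, and $(\theta,\beta,b)$ is a comparison.
\end{lemma}

\begin{proof}
Under a parameter $\theta$, the law of $y$ given $z$ is $N(z'\gamma,\ \sigma^2+\tau^2\gamma'\beta^*)$. So (\ref{eq:family}) corresponds to
\[
\Sigma=\Gamma-\tau^2I,\qquad\beta^*=\Sigma^{-1}\Gamma V_0\gamma_0,\qquad\sigma^2=\sigma_0^2-\tau^2\gamma_0'V_0'\beta^* .
\]
We always have $\Sigma\le\Lambda I$. Suppose first that $V'V=I$. Then the eigenvalues of $\Sigma$ are the $t_i$ and $\Lambda$, and we have $\beta^*=\beta$, $\|\beta^*\|=\sigma^2=3/2$ and
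\[
\|b\|=\|\beta_0+v_L\|,\qquad d_\theta(b)=\|v_L\|_{\Gamma_0}\big/\big(2\tau^2\|\beta_0\|_{\Gamma_0^{-1}}\big).
\]
By Lemma \ref{lem:cheb}, all the remaining requirements hold with a fixed positive margin for large $s$. A general regular $V$ is within $\alpha$ of $V(V'V)^{-1/2}$ in operator norm. Passing from the latter matrix to $V$ changes $\Gamma$, $\Sigma^{-1}$, $\beta^*$, $\sigma^2$, $\beta$ and $b$ by at most $C\alpha$ in norm, which proves the claim.
\end{proof}

\noindent{\bf The posterior distribution.}
Let $\varphi(V)$ be the density of an $s\times r$ matrix with independent $N(0,1/s)$ entries. We give $(L,V)$ the prior proportional to
\begin{equation}\label{eq:prior}
\psi(L)\,\varphi(V)\det(I+\omega VMV')^{-m/2}.
\end{equation}
It is proper, because the last factor is at most one. It also charges pairs that are not regular, but the score will never be evaluated at those. Given $(L,V)$, draw one fold from (\ref{eq:family}). Define
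\[
G=ZZ',\qquad H=sG^{-1}-I/\omega,\qquad W=(W_0,W_1)=ZV,\qquad V_\perp=\Pi V,
\]
where $\Pi$ is the projection onto the null space of $Z$. Put $J=\Gamma_0^{-1}+\gamma_0\gamma_0'/\sigma_0^2$. For $x\in\R^{k+1}$ and $h>-1/\omega$, let
\begin{equation}\label{eq:fg}
f_x(h)=\frac{\sum_i\rho_{0i}x_i/(1+\lam_ih)}{\sigma_0^2+\sum_i\rho_{0i}\gamma_{0i}/(1+\lam_ih)},\qquad g_x(h)=x'(J+hI)^{-1}x .
\end{equation}
These functions are applied to $H$ through its eigenvalues $h_1,\ldots,h_m$.

\begin{lemma}\label{lem:post}
Given $D$ and $L$, the matrices $W_0$, $W_1$ and $V_\perp$ are independent and Gaussian. The law of $W_0$ does not depend on $L$, and
\[
W_0x\sim N\big(f_x(H)y,\ g_x(H)\big).
\]
The columns of $V_\perp$ are independent $N(0,\Pi/s)$. The columns of $W_1$ are independent and centered, with covariances of the form $(H+I/\lam_i)^{-1}$. In case (b), given $D$, the $L_i$ are independent Poisson variables with means $\nu/q_i$, where
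\[
q_i=\det(I+\lam_iH)/\det(I+\omega H).
\]
\end{lemma}

\begin{proof}
The determinant in (\ref{eq:prior}) cancels the one in the likelihood. The posterior is therefore proportional to
\[
\psi(L)\varphi(V)\exp\Big\{-\frac12\tr(WMW')-\frac{\|y-W_0\gamma_0\|^2}{2\sigma_0^2}\Big\}.
\]
Under $\varphi$, the matrix $W$ has independent $N(0,G/s)$ columns and is independent of $V_\perp$. This gives the independence and the laws of $V_\perp$ and $W_1$. The density of $W_0$ is proportional to
\[
\exp\Big\{-\frac12\tr(W_0'HW_0)-\frac12\tr(W_0JW_0')+y'W_0\gamma_0/\sigma_0^2\Big\}.
\]
In an eigenbasis of $H$, the rows of $W_0$ are thus independent. The $j$th row has covariance $(J+h_jI)^{-1}$ and mean $y_j(J+h_jI)^{-1}\gamma_0/\sigma_0^2$. The Sherman--Morrison formula shows that $x'(J+hI)^{-1}\gamma_0/\sigma_0^2=f_x(h)$. Finally, integrating out two columns of $V_1$ of type $i$ produces the factor
\[
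\det\{I+(1/\lam_i-1/\omega)G/s\}^{-1}=(\lam_i/\omega)^m/q_i .
\]
Raising this to the power $L_i$ changes the Poisson mean from $\nu(\omega/\lam_i)^m$ to $\nu/q_i$.
\end{proof}

Since $g_x(0)=\|x\|_{\Gamma_0}^2-(\rho_0'x)^2/(\sigma_0^2+\rho_0'\gamma_0)$, Lemma \ref{lem:cheb} gives $g_{\beta_0+v}(0)<g_{\beta_0}(0)$. Choose $\kappa\in(0,1/10]$ such that
\[
g_{\beta_0+v}(0)<(1-4\kappa)^2g_{\beta_0}(0).
\]
Take $\alpha\le1/(2\omega)$ and put $R=\alpha\sqrt s$. We call $D$ regular if
\[
\|H\|\le\alpha,\ \ \|y\|\le R\quad\mbox{in case (a)};\qquad
\|H\|\le s^{-2/9},\ \ \|y\|\le s^{1/6}\quad\mbox{in case (b)}.
\]
For large $s$, the second pair of conditions implies the first. For regular $D$, the norms of $sG^{-1}$, $g_{\beta_0}(H)^{\pm1}$, $f_x(H)/\|x\|$ and the conditional covariance of $W$ are bounded by a constant that does not depend on $\alpha$.

We standardize the fitted values of the two candidates by
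\[
u=g_{\beta_0}(H)^{-1/2}\{Z\beta-f_{\beta_0}(H)y\},\qquad
\tu=g_{\beta_0}(H)^{-1/2}\{Zb-f_{\beta_0}(H)y\}.
\]
Given $(D,L)$, these are jointly Gaussian with $u\sim N(0,I)$ and $\tu\sim N(e_L,S_L)$, where
\[
e_L=g_{\beta_0}(H)^{-1/2}f_{v_L}(H)y,\qquad S_L=g_{\beta_0}(H)^{-1}g_{\beta_0+v_L}(H).
\]
By Lemma \ref{lem:cheb}(b), the numerator of $f_v(h)$ equals $(-h)^k\sum_i\rho_{0i}v_i\lam_i^k/(1+\lam_ih)$. Hence, for small $\alpha$, large $s$ and regular $D$ and $L$,
\begin{equation}\label{eq:eS}
S_L\le(1-4\kappa)^2I,\qquad
\|e_L\|\le\begin{cases}C\|H\|^k\|y\|&\mbox{in case (a)},\\ Cs^{-1/5}s^{1/6}\le\kappa/100&\mbox{in case (b)}.\end{cases}
\end{equation}

In case (b), averaging over $L$ gives much more. By Lemma \ref{lem:post},
\[
E(v_{L,i}\mid D)=v_iq_i(1-e^{-\nu/q_i}).
\]
For each eigenvalue $h_j$ we have
\[
\sum_i\frac{\rho_{0i}v_iq_i}{1+\lam_ih_j}=\frac1{\det(I+\omega H)}\sum_i\rho_{0i}v_i\prod_{l\ne j}(1+\lam_ih_l)=0,
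\]
because the product is a polynomial in $\lam_i$ of degree at most $m-1<k$. For regular $D$ we have $q_i=1+O(s^{-2/9})$. As $f_x$ is linear in $x$, it follows that
\begin{equation}\label{eq:cancel}
\|E(e_L\mid D)\|\le Cs^{1/6}e^{-\nu/2}\quad\mbox{in case (b)}.
\end{equation}

\noindent{\bf Truncation.}
Let $\calE$ be the event that $(L,V)$ and $D$ are regular, $\|u\|\le R$ and $\|\tu\|\le(1-3\kappa)R$. We need $\calE$ to be likely both given the data and given the parameter.

\begin{lemma}\label{lem:givenD}
Let $D$ be regular, and suppose that $\|e_L\|\le\kappa/100$ for all regular $L$. Then $Pr(\calE^c\mid D,u)\le e^{-c\bar s}$ whenever $\|u\|\le R$, and $Pr(\calE^c\mid D)\le e^{-c\bar s}$.
\end{lemma}

\begin{proof}
Given $D$, $L$ is independent of $u$. In case (b), the means of the $L_i$ are $\nu\{1+O(s^{-2/9})\}$. By (\ref{eq:pois}), $L$ is regular except with probability $C\exp(-c\nu s^{-2/5})\le e^{-c\bar s}$. Now condition on a regular $L$ and on $u$ with $\|u\|\le R$.

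We can write $\tu=e_L+A_Lu+\xi$, where $A_LA_L'\le S_L$ and $\xi$ is a centered Gaussian vector with covariance at most $I$. By (\ref{eq:eS}), $\|A_Lu\|\le(1-4\kappa)R$. Thus $\|\tu\|\le(1-3\kappa)R$ unless $\|\xi\|>\kappa R/2$. For small $c_0$, the latter has probability at most $e^{-cs}$ by (\ref{eq:norm}).

It remains to check that $V'V=W'G^{-1}W+V_\perp'V_\perp$ is within $\alpha$ of $I$. Viewed as a vector, $W$ is conditionally Gaussian of dimension $mr\le R^2$. Its covariance is at most $CI$, and its mean has norm at most $C(\|y\|+\|u\|)\le CR$. By (\ref{eq:norm}), $\|W\|\le CR$ except with probability $e^{-R^2/2}$. In that case $\|W'G^{-1}W\|\le C\alpha^2$ with $C$ independent of $\alpha$, and this is at most $\alpha/2$ for small $\alpha$. The matrix $sV_\perp'V_\perp$ is an $r\times r$ standard Wishart matrix with $s-m$ degrees of freedom, where $m\le c_0s$ and $r=o(s)$. By (\ref{eq:wish}), $\|V_\perp'V_\perp-I\|\le\alpha/2$ except with probability $e^{-cs}$.

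This proves the first claim. The second follows because $Pr(\|u\|>R\mid D)\le e^{-cs}$.
\end{proof}

\begin{lemma}\label{lem:giventheta}
Fix a regular $(L,V)$, and let $\theta$ be its parameter. Then $Pr_\theta(\calE^c)\le e^{-c\bar s}$. In case (a),
\[
E_\theta\,\|H\|^{2k}\|y\|^2\,\one(D\mbox{ is regular})\le Cm(m/s)^k .
\]
\end{lemma}

\begin{proof}
Write $Z=\Xi\Gamma^{1/2}$, where $\Xi$ has independent standard normal entries. The matrix $I-\Gamma/\omega$ lies between $0$ and a projection of rank $r$. By (\ref{eq:sv}) and (\ref{eq:wish}), with probability at least $1-4e^{-x/2}$,
\begin{equation}\label{eq:G}
\Big\|\frac G{\omega s}-I\Big\|\le C\Big(\sqrt{\frac{m+x}s}+\frac{m+r+x}s\Big).
\end{equation}
Since $H=sG^{-1}\{I-G/(\omega s)\}$, the norm of $H$ is at most a constant times the left side, provided either that the left side is at most $1/2$ or that $D$ is regular. Taking $x=c_0\bar s$ shows that $H$ meets its regularity condition except with probability $e^{-c\bar s}$.

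Each of $y$, $Z\beta$ and $Zb$ has $m$ independent centered Gaussian entries of bounded variance. For regular $D$, both $\|u\|$ and $\|\tu\|$ are at most $C(\|y\|+\|Z\beta\|+\|Zb\|)$. The first claim now follows from (\ref{eq:norm}).

In case (a) we have $r=k+1$, and integrating (\ref{eq:G}) gives
\[
E_\theta\|H\|^{4k}\one(D\mbox{ is regular})\le C(m/s)^{2k}.
\]
Since $E_\theta\|y\|^4\le Cm^2$, the Cauchy--Schwarz inequality gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Let $\ell$ be a convex score, and fix a regular $D$. For $x\in\R^m$ and $t\in\R$, let $F(x,t)$ be the average of $\ell(Z'G^{-1}x+tU;D)$ over $U$ uniform on the unit sphere of the null space of $Z$. The function $F$ is finite and convex. It is also even in $t$, and hence non-decreasing in $t\ge0$.

Both the posterior and the event $\calE$ are invariant under $V\mapsto OV$, for every orthogonal $O$ with $ZO=Z$. The average of $\Delta$ over this group is
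\[
Y=F(Zb,\|\Pi b\|)-F(Z\beta,\|\Pi\beta\|).
\]
Therefore
\begin{equation}\label{eq:sym}
E(\Delta\one_\calE\mid D)=E(Y\one_\calE\mid D),\qquad E(|Y|\one_\calE\mid D)\le E(|\Delta|\one_\calE\mid D).
\end{equation}
Let $t^*$ be the midpoint of $\|\beta_0+v\|$ and $\|\beta_0\|$. On $\calE$ we have $\|Z\beta\|\le CR$, and so $\|\beta-\Pi\beta\|\le C\alpha$ with $C$ independent of $\alpha$. By Lemma \ref{lem:cheb}(c), for small $\alpha$ and large $s$,
\[
\|\Pi b\|\le(1+\alpha)\|\beta_0+v_L\|\le t^*\le(1-\alpha)\|\beta_0\|-C\alpha\le\|\Pi\beta\| .
\]
Thus $Y\le\phi(\tu)-\phi(u)$ on $\calE$, for the convex function
\[
\phi(x)=F\big(f_{\beta_0}(H)y+g_{\beta_0}(H)^{1/2}x,\ t^*\big).
\]
Also, $Y$ is bounded on $\calE$, because $\ell(\cdot;D)$ is continuous and the candidates are bounded there.

Suppose that $\|e_L\|\le\kappa/100$ for all regular $L$. By (\ref{eq:eS}) and Lemma \ref{lem:givenD}, Lemma \ref{lem:cx} applies conditionally on $D$. In both cases $E(\|\tu-u\|^2\mid D)\le Cs^2$, so the Cauchy--Schwarz inequality gives
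\[
\|E\{(\tu-u)\one_\calE\mid D\}\|\le\|E(e_L\mid D)\|+e^{-c\bar s}.
\]
Combining this with (\ref{eq:eS}), (\ref{eq:cancel}) and (\ref{eq:sym}), we obtain
\begin{equation}\label{eq:key}
E\big[\{\Delta-\mu(D)|\Delta|\}\one_\calE\mid D\big]\le0,\qquad
\mu(D)=\begin{cases}C\|H\|^k\|y\|+e^{-c\bar s}&\mbox{in case (a)},\\ e^{-c\bar s}&\mbox{in case (b)}.\end{cases}
\end{equation}
The supposition on $e_L$ can fail only in case (a). Then $\mu(D)\ge1$ if $C$ is large enough, and (\ref{eq:key}) is trivial. It is also trivial when $D$ is not regular.

The random variable in (\ref{eq:key}) is integrable, by (\ref{eq:mom}), Lemma \ref{lem:valid} and the boundedness of $\mu(D)$ on $\calE$. Its unconditional mean is at most zero. It vanishes unless $(L,V)$ is regular, and the regular pairs have positive prior probability. So there is a regular $(L,V)$ given which its mean is at most zero. For the corresponding comparison,
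\[
E_\theta\Delta\le E_\theta\big[|\Delta|\{\mu(D)\one_\calE+\one_{\calE^c}\}\big]
\le(E_\theta\Delta^2)^{1/2}\big\{E_\theta\,\mu(D)^2\one_\calE+Pr_\theta(\calE^c)\big\}^{1/2}.
\]
By Lemma \ref{lem:giventheta}, the last expression in braces is at most $Cm(m/s)^k$ in case (a), and at most $\exp(-cs^{1/3})$ in case (b). Both bounds on $N(\ell)$ follow.
\end{proof}

\subsection{Proof of Theorem \ref{th:upper}}
By (\ref{eq:Q}), $E_\theta\ell_k(\beta;D)$ equals $\|\beta-\beta_\theta\|_\Gamma^2$ plus a constant, where
\begin{equation}\label{eq:target}
\beta_\theta=\Gamma^{-1}Q(\Gamma)\Sigma\beta^*=\beta^*-\tau^2\Gamma^{-1}P_k(\Sigma)\beta^*,\qquad
\|\beta_\theta-\beta^*\|_\Gamma\le\eps_kB_\theta .
\end{equation}
In any comparison, $\|b-\beta_\theta\|_\Gamma-\|\beta-\beta_\theta\|_\Gamma\ge2(\eps-\delta-\eps_k)B_\theta$. Hence $E_\theta\Delta\ge c$.

The quadratic part of $\Delta$ has variance at most $C/m$. For $\|x\|\le4$, the variable $x'\hat r_j$ is a U-statistic with kernel $x'(z_1z_1')\cdots(z_jz_j')z_{j+1}y_{j+1}$. Conditioning on $l\ge1$ of its arguments replaces the other factors by $\Gamma$ or $\rho$, which are bounded. For fixed vectors $x_1$ and $x_2$, Gaussian moment bounds give
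\begin{align*}
E\|zz'x_2\|^2&\le Cp\|x_2\|^2,& E\|zy\|^2&\le Cp,\\
E(x_1'zz'x_2)^2&\le C\|x_1\|^2\|x_2\|^2,& E(x_1'zy)^2&\le C\|x_1\|^2 .
\end{align*}
We apply the second line to the leftmost random factor and the first line to the other $l-1$ random factors. This bounds the second moment of the conditional kernel by $Cp^{l-1}$. By (\ref{eq:ustat}),
\[
\var(x'\hat r_j)\le C\sum_{l=1}^{j+1}m^{-l}p^{l-1}\le\frac Cm\max(1,p/m)^j .
\]
The theorem follows, since $mE_\theta\Delta^2/(E_\theta\Delta)^2=m+m\var_\theta\Delta/(E_\theta\Delta)^2$. \qed

\subsection{Proofs of Corollaries \ref{cor:prob} and \ref{cor:bias} and Proposition \ref{prop:large}}
\begin{proof}[Proof of Corollary \ref{cor:prob}]
Under either condition, Theorem \ref{th:lower} gives $n/N^*\to0$. So there are comparisons with $K\max(E_\theta\Delta,0)^2\le o(1)E_\theta\Delta^2$. As $K\ge1$, we may replace $E_\theta\Delta^2$ here by $\var_\theta\Delta$, which is the first claim. If the variance is zero, then $\Delta\le0$ almost surely. Otherwise the second claim follows from Lyapunov's central limit theorem.
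\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bias}]
Fix $0<\delta<\eps<\eps_m$. Since $E_\theta\Delta^2\le4p^A$, Theorem \ref{th:lower}(b) with $k=m$ gives comparisons with $E_\theta\Delta\le o(1)$. For these,
\[
\|b-\beta_\theta\|_\Gamma\le\chi\|\beta-\beta_\theta\|_\Gamma+o(1).
\]
With $t=\|\beta_\theta-\beta^*\|_\Gamma/B_\theta$, the triangle inequality yields $2\eps-t\le\chi(2\delta+t)+o(1)$. Now let $p\to\infty$, and then let $\delta\to0$ and $\eps\to\eps_m$. The claims about $\ell_m$ follow from (\ref{eq:target}) and the variance bound in the proof of Theorem \ref{th:upper}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:large}]
Let $\Delta_0$ be the difference for $\tSig=\hSig$. It has variance at most $C/m$, and
\[
E_\theta\Delta_0=\|b-\beta^*\|_\Sigma^2-\|\beta-\beta^*\|_\Sigma^2\ge4B_\theta^2\Big(\frac{\eps^2\Omega}{\Omega+\tau^2}-\delta^2\Big)\ge c .
\]
This proves (a). Since also $E_\theta\Delta_0^2\le C$, for (b) and (c) it is enough to make $E_\theta(\Delta-\Delta_0)^2$ a sufficiently small constant. Applying (\ref{eq:wish}) to each principal submatrix and taking a union bound, we get
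\begin{equation}\label{eq:sparse}
E_\theta\|\hSig-\Sigma\|_{(l)}^2\le Cl\log(ep/l)/m\qquad\mbox{for }l\le p\mbox{ and }m\ge l\log(ep/l).
\end{equation}
The matrix $\Sigma$ is feasible in both projections. In (c) this gives $|\Delta-\Delta_0|\le8\|\hSig-\Sigma\|_{(s)}$, and we use (\ref{eq:sparse}) with $l=s$. In (b) it gives $|\Delta-\Delta_0|\le8s\max_{i,j}|\hSig_{ij}-\Sigma_{ij}|$, and (\ref{eq:sparse}) with $l=\min(2,p)$ covers $m\ge Cs^2\log(2p)$.

If instead $m\ge Cp$, then (\ref{eq:wish}) shows that $\hSig\ge0$, and hence $\Delta=\Delta_0$, except with probability $2e^{-cm}$. As $\hSig+\tau^2I\ge0$, we always have $|\Delta-\Delta_0|\le8p\tau^2$. So $E_\theta(\Delta-\Delta_0)^2\le Cp^2e^{-cm}$, which is small.
\end{proof}

\appendix
\section{Standard Probability Bounds}\label{app}
Let $x>0$. If $\xi\in\R^d$ is a centered Gaussian vector with covariance at most $I$, then Gaussian concentration gives
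\begin{equation}\label{eq:norm}
Pr(\|\xi\|>\sqrt d+\sqrt x)\le e^{-x/2}.
\end{equation}
Let $\Xi$ be a $d\times r$ matrix with independent standard normal entries. By \cite[Corollary 5.35]{versh}, with probability at least $1-2e^{-x/2}$,
\begin{equation}\label{eq:sv}
\big|\,\|\Xi a\|-\sqrt d\,\big|\le\sqrt r+\sqrt x\quad\mbox{for all unit vectors }a\in\R^r .
\end{equation}
On the same event, for a universal constant $C$,
\begin{equation}\label{eq:wish}
\Big\|\frac1d\Xi'\Xi-I\Big\|\le C\Big(\sqrt{\frac{r+x}d}+\frac{r+x}d\Big).
\end{equation}
For a Poisson variable $L$ with mean $\lam$ and for $0<t\le1$, the Chernoff bound gives
\begin{equation}\label{eq:pois}
Pr(|L-\lam|\ge t\lam)\le2e^{-\lam t^2/3}.
\end{equation}
Finally, let $U$ be the average of a kernel $h$ of order $j\le m$ over all tuples of distinct members of an independent and identically distributed sample of size $m$. Let $h_I$ be the conditional expectation of $h$ given the arguments in the set $I$. Then \cite{hoeff}
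\begin{equation}\label{eq:ustat}
\var U\le C_j\sum_{l=1}^jm^{-l}\max_{|I|=l}Eh_I^2 .
\end{equation}
Indeed, at most a fraction $C_jm^{-l}$ of the pairs of tuples share exactly $l$ members. The covariance for such a pair is zero if $l=0$, and otherwise it is at most the maximum in (\ref{eq:ustat}).

\end{document}
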